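# Robustness of Timed Systems with Data Structures under Bounded Tree-Width

Claude

*Autonomous unpublished manuscript*

**Abstract.** A timed system is robustly safe if it stays safe when its timing constraints are relaxed by some δ > 0. We study this property for sequential timed systems with stacks and queues, in the graph framework of Akshay, Gastin, Jugé and Krishna. First, we show that a set of finite runs with bounded integer constants is robustly infeasible exactly when each run has a timing conflict involving a bounded number of relaxed constraints. This holds for arbitrary data structures. Second, we prove that robust emptiness and robust model checking against a propositional dynamic logic are decidable in EXPTIME over behaviors of tree-width at most k, with k in unary. This covers finite and time-divergent infinite runs, constants in binary, and any choice of the constraints to be relaxed. If some δ is safe, then a doubly exponentially small one is. Both bounds are optimal, already for pushdown automata with clocks and diagonal guards. In contrast, robust safety is undecidable for systems with lossy channels, although safety is decidable there for each rational δ.

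## 1 Introduction

Models of real-time software often combine clocks with unbounded data structures, such as a call stack or a message queue. Akshay, Gastin, Jugé and Krishna [4] gave a uniform way to analyze them. They view a run as a linearly ordered graph and prove that the existence of time-stamps satisfying its constraints is logically definable. Emptiness and model checking then become decidable over graphs of bounded tree-width.

This analysis assumes that time is measured exactly, and its conclusions can fail under arbitrarily small errors. Suppose that one task recurs after at least 4 time units, and that a second task, which follows it, recurs after at most 4. The delay between the two can never grow. If each bound may be missed by δ, the delay can grow by 2δ per round. Following Puri [21], one therefore asks whether there is some δ > 0 for which the system remains correct when its constraints are relaxed by δ. This is the *robust* verification problem.

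For timed automata, the problem is solved by studying the errors that build up when cycles of a finite abstraction are iterated [21, 15, 9]. These arguments do not carry over to data structures. A stack ties the number of iterations of one cycle to that of another, and it can hold unboundedly many time-stamps. The method of [4] handles any given rational δ by rescaling, but trying δ = 1/2, 1/3, … terminates only on robust systems. Our goal is to decide robustness for all the timing features and data structures treated in [4].

Our first contribution identifies what makes a run robustly infeasible. Consider a finite run with integer constants bounded by M. Let g be the least number of relaxed constraints in a timing conflict of the run, that is, in a negative cycle. For g ≥ 3, we show that the relaxation needed to make the run feasible lies between 1/g and M/(g−2) (Theorem 3). The length of the run plays no role. Hence *a set of finite runs with bounded constants is robustly infeasible exactly when its runs have conflicts of bounded size*. Like the definability theorem of [4], this depends on the linear order and fails for partial orders of width two.

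Our second and main contribution is an algorithm. Over behaviors of tree-width at most k, robust emptiness is decidable in time exponential in k and in the size of the system. When the answer is positive, a doubly exponentially small δ is safe (Theorem 9). The proof has three steps.

1. We round time-stamps down to integers, allowing some relaxed constraints to be broken by one unit. A run is nearly feasible exactly when the broken constraints can be kept far apart in an auxiliary graph.
2. We define this graph by formulae of polynomial size. Robustness becomes the boundedness of a definable distance.
3. We decide this boundedness by a parity game on tree decompositions.

The result applies to pushdown automata with timed stacks, to several restricted classes of multi-stack systems, and to bounded channels. If no constraint is relaxed, it gives the EXPTIME emptiness test of [4], now with binary constants and infinite runs.

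Our third contribution shows the limits of this result. The problem is EXPTIME-hard for pushdown automata with clocks and diagonal guards, and their largest safe relaxation can be doubly exponentially small (Theorem 15). Moreover, decidability of robustness does not follow from decidability of emptiness: the two come apart for lossy channels (Proposition 17).

**Related work.** Robust safety of timed automata was decided by Puri [21] and by De Wulf et al. [15] under assumptions on the cycles of the automaton. Bouyer, Markey and Sankur [9] removed these assumptions and obtained PSPACE for ω-regular properties. Sankur [22] studied preservation of the untimed language. For time Petri nets, robustness problems are undecidable in general, with decidable subclasses [6]. The work on timed stacks in [1, 4, 5, 11] uses exact semantics. To our knowledge, decidability of robust safety was not known even for a timed automaton with one untimed stack.

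Our roundings extend the analysis of fractional parts in [4, Section 3.1.2], where no constraint may be broken. A link between timed automata and boundedness problems appears in the work of Abdulla, Krcal and Yi [3] on the different question of sampling. Step 3 uses known methods from the theory of cost automata on trees [12, 13, 8]. In particular, its game adapts that of Bojańczyk [10], which builds on Colcombet and Löding [12]. We prove this step in full because we need explicit bounds.

## 2 Preliminaries

**Labeled graphs.** A (Σ,Γ)-graph has a finite or countable set V of vertices, each labeled with a subset of Σ, and directed edges labeled in Γ. The set Γ contains a distinguished label, whose edges we write →. A graph is *linear* if, up to isomorphism, V is {1,…,n} or {1,2,…} and → is the successor relation. We write ⪯ for the resulting order. A graph has tree-width at most k if it has a tree decomposition, over a finite or countable tree, with bags of size at most k+1.

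**Propositional dynamic logic.** We use the logic LCPDL, as in [4]. Its sentences, node formulae and path formulae are given by

$$
\begin{aligned}
\Phi &::= \mathsf E\,\sigma \mid \neg\Phi \mid \Phi\vee\Phi,\\
\sigma &::= \top\mid p\mid \neg\sigma\mid\sigma\vee\sigma\mid\langle\pi\rangle\sigma\mid\mathsf{loop}(\pi),\\
\pi &::= {\xrightarrow{\gamma}}\mid\mathsf{test}\{\sigma\}\mid\pi+\pi\mid\pi\cdot\pi\mid\pi^*\mid\pi^{-1}.
\end{aligned}
$$

Path formulae denote binary relations, and test{σ} is the identity on the vertices satisfying σ. The formula ⟨π⟩σ holds at u if π relates u to a vertex satisfying σ, and loop(π) holds at u if π relates u to itself. The sentence Eσ says that σ holds somewhere, and Aσ abbreviates ¬E¬σ. As in [4, Section 5.1.2], a path formula may also be presented as a finite automaton over edges, converse edges and tests. Every LCPDL formula can be expressed in monadic second-order logic (MSO).

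**Automata and games.** A *tree* is a labeling of {0,1}\*, with edges ↓₀ and ↓₁ to the two children. We put ↓ = ↓₀ + ↓₁ and ↑ = ↓⁻¹.

**Theorem 1** ([16, Section 3] and [25]). *From an LCPDL sentence of size n over trees, one can construct in time $2^{\mathrm{poly}(n)}$ an equivalent nondeterministic parity tree automaton with poly(n) priorities.*

Indeed, the construction of [16] turns path formulae into finite automata and yields a two-way alternating parity automaton of polynomial size. That of [25] makes it one-way and nondeterministic.

We also use the following standard facts. Games with ω-regular winning conditions are determined. Finite parity games have positional winning strategies, and a game of size N with h priorities can be solved in time $N^{O(h)}$. MSO sentences over trees translate effectively into parity tree automata (see [17] for all three). Finally, a Büchi word automaton with n states has an equivalent deterministic parity automaton with $2^{O(n\log n)}$ states and O(n) priorities [20].

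## 3 Characterizing approximate realizability

**Weighted graphs.** A *linear weighted graph* consists of an ordered set V as above and a family of *constraints* (u,v,α), with u,v ∈ V and α ∈ ℤ. Each constraint is *soft*, *closed* or *open*. Closed and open constraints are called *hard*, and they are never relaxed. The classical robustness problem is the case where all constraints are soft. Throughout, M ≥ 1 is an integer that bounds all the values |α|.

**Definition 2.** Let δ ≥ 0. A *δ-realization* is a nondecreasing map $\mathsf{ts}\colon V\to\mathbb R_{\ge0}$, unbounded if V is infinite, such that each constraint (u,v,α) satisfies

$$
\mathsf{ts}(v)-\mathsf{ts}(u)\quad
\begin{cases}
\le\alpha+\delta&\text{if it is soft,}\\
\le\alpha&\text{if it is closed,}\\
<\alpha&\text{if it is open.}
\end{cases}
$$

The *defect* δ(G) is the infimum of the δ > 0 for which G has a δ-realization, and is ∞ if there is none.

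We do not need strict soft constraints, since for δ > 0 the condition "< α+δ" lies between "≤ α+δ/2" and "≤ α+δ".

### 3.1 The first main result: short conflicts determine the defect

Let G be finite. A *circuit* is a nonempty cyclic sequence of constraints $e_i=(u_i,v_i,\alpha_i)$ such that $u_{i+1}\preceq v_i$ for all i. Repetitions are allowed. Its *weight* w is the sum of the $\alpha_i$, and its *size* s is the number of occurrences of soft constraints. Then

> (∗) G is δ-realizable iff every circuit satisfies w + δs ≥ 0, with strict inequality if it contains an open constraint.

This is the usual negative-cycle criterion for difference constraints, after monotonicity is written as closed constraints (v,u,0) for u ≺ v. Open constraints are handled by lowering their bounds by a sufficiently small amount.

A *conflict* is a circuit with w < 0, or a circuit with w = s = 0 that contains an open constraint. Let g(G) be the least size of a conflict, or ∞ if there is none. By (∗), g(G) = 0 implies δ(G) = ∞, and g(G) = ∞ implies δ(G) = 0.

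**Theorem 3.** *Let G be a finite linear weighted graph with weights in [−M,M], and suppose that g = g(G) is finite and positive. Then δ(G) ≥ 1/g. If g ≥ 3, then δ(G) ≤ M/(g−2).*

*Proof.* A conflict of size g ≥ 1 has weight at most −1, so (∗) gives the lower bound.

For the upper bound, put ℓ = g−2 ≥ 1. We prove by induction on s that every circuit C of size s has weight at least −Ms/ℓ. If s ≤ ℓ+1, then C is not a conflict, so its weight is nonnegative.

Suppose that s ≥ ℓ+2. We split C by a discrete version of the argument that a continuous periodic function has horizontal chords of every length. Let N be the number of terms of C, and extend the sequence $(e_i)$ periodically to ℤ. A pair (i,j) with i < j is a *window* if $e_i,\dots,e_{j-1}$ contains ℓ or ℓ+1 soft terms. Every window satisfies j < i+N.

The *successor* of a window (i,j) is (i,j+1) if it contains ℓ soft terms, and (i+1,j) otherwise. This is again a window. When we iterate the successor operation, the first index passes through all sufficiently large integers, because j < i+N.

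We therefore meet a window in which $u_i$ is the least of all the vertices $u_h$, so that $u_i\preceq u_j$. Strictly later we meet one in which $u_i$ is the greatest, so that $u_j\preceq u_i$. As the order is linear, somewhere in between there is a window (i,j) with successor (i′,j′) such that

$$
u_i\preceq u_j\qquad\text{and}\qquad u_{j'}\preceq u_{i'}.
$$

Consider the nonempty sequences

$$
C_1=e_i,\dots,e_{j-1}\qquad\text{and}\qquad C_2=e_{j'},\dots,e_{i'+N-1}.
$$

Both are circuits, since $u_i\preceq u_j\preceq v_{j-1}$ and $u_{j'}\preceq u_{i'+N}\preceq v_{i'+N-1}$. The first has size at most ℓ+1, so w(C₁) ≥ 0. The second has size at most s−ℓ.

The circuit C consists of C₂ and the window (i′,j′). This window differs from C₁ by one term. Hence

$$
w(C)\ \ge\ w(C_1)-M+w(C_2)\ \ge\ -M-\frac{M(s-\ell)}{\ell}\ =\ -\frac{Ms}{\ell}.
$$

Now let δ > M/ℓ. Every circuit of positive size has w + δs > 0, and no circuit of size zero is a conflict. By (∗), G is δ-realizable. ∎

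Both bounds are essentially attained. On {1,…,g}, take the soft constraints (i,i+1,0) for i < g, together with (g,1,−c), where 1 ≤ c ≤ M. The least conflict has size g, and the defect is c/g.

**Corollary 4.** *Let 𝒦 be any set of finite linear weighted graphs with weights in [−M,M]. There is a δ > 0 such that no graph of 𝒦 is δ-realizable iff there is an integer bounding g(G) on 𝒦.*

*Proof.* If G is not δ-realizable, then δ(G) ≥ δ, and so g(G) ≤ 2 + M/δ. Conversely, if g(G) ≤ B with B ≥ 1, then G is not δ-realizable for any δ < 1/B. ∎

When all constraints are soft, a conflict of size B involves at most 2B vertices. In that case, robust safety means that finitely many ordered patterns of contradictory constraints rule out all bad runs.

### 3.2 A characterization by distances

Computing g(G) involves adding weights along circuits. For the algorithm we use a second characterization, in which the weights are only checked locally. It also holds for infinite graphs.

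Let τ: V → ℕ be nondecreasing, and unbounded if V is infinite. The *excess* of a constraint (u,v,α) is τ(v) − τ(u) − α. The constraint is *slack* if its excess is negative, *tight* if it is 0, and *broken* if it is 1. The *tight graph* of τ has vertex set V and the following arcs:

- an arc from u to v of length 1 for each tight soft constraint (u,v,α);
- an arc from u to v of length 0 for each tight hard constraint (u,v,α);
- an arc from u+1 to u of length 0 whenever τ(u+1) = τ(u).

**Definition 5.** The map τ is a *rounding* if

1. every hard constraint is slack or tight, and every soft constraint is slack, tight or broken;
2. no cycle of length 0 in the tight graph uses the arc of an open constraint.

Let S be the set of vertices v, and T the set of vertices u, that occur in broken constraints (u,v,α). The *separation* sep(τ) ∈ ℕ ∪ {∞} is the distance from S to T in the tight graph.

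Intuitively, a vertex of S needs a fractional part close to 0 and a vertex of T needs one close to 1. Along an arc of length 1, the fractional part can increase by at most δ.

**Lemma 6.** *Let G be a finite or infinite linear weighted graph.*

*(a) If G is δ-realizable with 0 < δ < 1, then it has a rounding with separation greater than 1/δ − 2.*

*(b) If G has a rounding with separation at least n, where n ≥ 1 is an integer, then it is 2/(n+1)-realizable.*

*Proof.* (a) Write a δ-realization as τ + f, with τ integral and 0 ≤ f < 1. Since |f(v) − f(u)| < 1, hard constraints have excess less than 1 and soft ones have excess less than 1+δ. This gives condition 1.

Every arc from u to v of length κ satisfies f(v) ≤ f(u) + κδ, and the inequality is strict for the arc of an open constraint. This gives condition 2.

A broken constraint (u,v,α) satisfies 1 + f(v) − f(u) ≤ δ. Hence f < δ on S and f ≥ 1−δ on T. A path of length d from S to T therefore yields 1−δ < δ + dδ, that is, d > 1/δ − 2.

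(b) Let D(v) be the minimum of n and the distance from S to v. Then D = 0 on S and D = n on T. Recall that vertices are positive integers, and put

$$
\eta(v)=\sum\{\,2^{-u-1} : u\text{ is reachable from }v\text{ by a path of length }0\,\}\ \in\ (0,\tfrac12].
$$

Neither D nor η increases along an arc of length 0. By condition 2, η strictly decreases along the arc of an open constraint. Define

$$
f=\frac{D+\eta}{n+1}\in[0,1),\qquad \mathsf{ts}=\tau+f.
$$

The map ts is nondecreasing. Indeed, where τ increases this follows from 0 ≤ f < 1, and where τ(u+1) = τ(u) it follows from the arc from u+1 to u. It is unbounded if τ is. Now consider a constraint (u,v,α).

- If it is slack, then ts(v) − ts(u) < α.
- If it is tight and hard, then f(v) ≤ f(u), strictly if it is open.
- If it is tight and soft, then D(v) ≤ D(u)+1, so f(v) − f(u) < 2/(n+1).
- If it is broken, then D(v) = 0 and D(u) = n, so ts(v) − ts(u) − α = 1 + f(v) − f(u) < 2/(n+1).

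Thus ts is a 2/(n+1)-realization. ∎

### 3.3 Short conflicts do not suffice without a linear order

Realizations and conflicts also make sense over a finite partial order. The graphs that refute definability in [4, Section 3.2] show that Theorem 3 does not extend to this setting.

**Proposition 7.** *For every n ≥ 1 there is a weighted graph over a partial order of width two, with weights in {−1,0,1}, such that g(G) > n and δ(G) ≥ 1/5.*

*Proof.* Take two incomparable chains $a_0\prec\dots\prec a_n$ and $b_0\prec\dots\prec b_{2n}$, with the soft constraints

$$
(a_i,a_{i+1},1),\qquad (b_{j+1},b_j,-1),\qquad (a_n,b_{2n},0),\qquad (b_0,a_0,0).
$$

Together they form a circuit of weight −n and size 3n+2, so δ(G) ≥ 1/5. A conflict must use a constraint of weight −1. These constraints strictly descend the second chain, so the conflict must leave that chain and enter it again. To do so it climbs from $a_0$ to $a_n$, which requires all n constraints of weight 1. ∎

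## 4 Robust analysis of timed systems with data structures

### 4.1 Capturing timed systems by formulae

**Definition 8.** A *timed system* 𝒯 consists of an LCPDL sentence Ψ and a finite set of *rules*. Its *behaviors* are the linear models of Ψ. A rule r has a type (soft, closed or open), an integer $\alpha_r$ written in binary, and two path formulae $a_r,b_r$ that denote partial functions on every behavior.

The weighted graph of a behavior has a constraint $(a_r(i),b_r(i),\alpha_r)$, of the type of r, for each rule r and each vertex i at which both functions are defined.

The systems of [4] translate into this form with polynomial size. The sentence Ψ is the one in [4, Appendix A], with control states kept as propositions. It checks the transitions and the edges that match writes with reads. For the timing instructions, let $\mathsf{Reset}_x$ be the path formula that leads to the last reset of clock x. We use the following rules.

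| Instruction ι | $a_r$ | $b_r$ | $\alpha_r$ |
|---|---|---|---|
| x ≤ c | $\mathsf{test}\{\iota\}\cdot\mathsf{Reset}_x$ | $\mathsf{test}\{\top\}$ | c |
| x ≥ c | $\mathsf{test}\{\iota\}$ | $\mathsf{Reset}_x$ | −c |
| x − y ≤ c | $\mathsf{test}\{\iota\}\cdot\mathsf{Reset}_x$ | $\mathsf{Reset}_y$ | c |

For the age of an item read from a data structure d, the converse d-edge replaces $\mathsf{Reset}_x$. For an event clock, one walks to the next or previous occurrence of the event. With clock renamings, one follows the tracking automaton of [4, Section 5.1.2] backwards to the unique reset from which the value originates. All these relations are partial functions.

Infinite runs may contain writes that are never read. To allow this, we impose the stack condition of [4] on matched writes only, and we forbid an unmatched write to a queue before a matched one. Büchi acceptance is the sentence A⟨→⁺⟩F, where F marks the accepting states.

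Let $L_\delta(\mathcal T)$ be the set of behaviors whose weighted graph is δ-realizable, and let $L^k_\delta(\mathcal T)$ consist of those of tree-width at most k. Here tree-width refers to the behavior itself, without the timing constraints. We call 𝒯 *robustly empty at width k* if $L^k_\delta(\mathcal T)=\emptyset$ for some δ > 0. Robust safety is the case where the behaviors are the runs that reach a bad state.

**Theorem 9 (Robust emptiness).** *There is a polynomial p with the following property. Given a timed system 𝒯 and k ≥ 1, one can decide in time $2^{p(|\mathcal T|+k)}$ whether 𝒯 is robustly empty at width k. If it is, then $L^k_\delta(\mathcal T)=\emptyset$ for*

$$
\delta=2^{-2^{p(|\mathcal T|+k)}}.
$$

The proof occupies Sections 4.2 to 4.4.

### 4.2 From timing rules to definable distances

A *distance query* consists of a sentence Φ, two path formulae π₀, π₁ and two node formulae $\sigma_S,\sigma_T$. Consider the finite sequences of π₀-steps and π₁-steps that lead from a vertex satisfying $\sigma_S$ to one satisfying $\sigma_T$. The *value* d(G) ∈ ℕ ∪ {∞} is the least number of π₁-steps in such a sequence. The query is *bounded at width k* if some integer bounds d(G) on all linear models of Φ of tree-width at most k.

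**Proposition 10.** *From 𝒯 one can construct in polynomial time a distance query, using additional propositions, with the following properties. Every linear model of Φ is a behavior of 𝒯 with additional labels. For each behavior G, the values of the models that extend G are exactly the separations of the roundings of its weighted graph.*

*Proof.* **Encoding a rounding.** Take a rounding, replace each increment τ(u+1) − τ(u) greater than M+2 by M+2, and shift so that τ(1) = 0. If a difference τ(v) − τ(u) changes, then it keeps its sign and has absolute value at least M+2 both before and after. By condition 1, a constraint with such a difference is slack, and it stays slack. Zero increments and unboundedness are preserved. So we obtain a rounding with the same tight graph and the same sets S and T.

Let K be the least power of two greater than M+2. The new rounding can be written as

$$
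\tau(v)=K\,h(v)+\rho(v),\qquad 0\le\rho(v)<K,
$$

where h(v) counts the vertices u ⪯ v that carry a new proposition wrap. We store ρ(v) in log₂K propositions $\mathsf{bit}_j$.

Conversely, any assignment of these propositions defines a map τ. This map is nondecreasing iff ρ(u+1) ≥ ρ(u) whenever u+1 does not carry wrap. It is unbounded, or V is finite, iff A⟨→\*⟩(wrap ∨ ¬⟨→⟩⊤) holds.

**Classifying the constraints.** Put

$$
Z=({\to}\cdot\mathsf{test}\{\neg\mathsf{wrap}\})^*,\qquad U=Z\cdot{\to}\cdot\mathsf{test}\{\mathsf{wrap}\}\cdot Z.
$$

The pairs (u,v) for which h(v) − h(u) is 0, is 1, or is at least 2 are defined by Z + Z⁻¹, by U, and by U·U·→\*, respectively. Converses give the two negative cases. Let W be one of these five formulae. Since $a_r$ and $b_r$ are partial functions, $\mathsf{loop}(a_r\cdot W\cdot b_r^{-1})$ holds at i iff both are defined at i and W relates $u=a_r(i)$ to $v=b_r(i)$.

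If h(v) − h(u) ≥ 2, the excess is at least 2. If h(v) − h(u) ≤ −2, the constraint is slack. In the other three cases the excess is

$$
K\,(h(v)-h(u))+\rho(v)-\rho(u)-\alpha_r,
$$

and the bits of ρ(u) and ρ(v) are available at i as $\langle a_r\rangle\mathsf{bit}_j$ and $\langle b_r\rangle\mathsf{bit}_j$.

All these comparisons, and those between ρ(u) and ρ(u+1), are computed by Boolean circuits of polynomial size. We add one proposition per gate and require it to have the correct value at every vertex. In this way we express monotonicity and condition 1. We also obtain propositions $\mathsf{tight}_r$ and $\mathsf{broken}_r$, which hold at i when r generates a tight or a broken constraint there. A further proposition same holds at u+1 when τ(u+1) = τ(u).

**The tight graph.** Let $t_r=a_r^{-1}\cdot\mathsf{test}\{\mathsf{tight}_r\}\cdot b_r$, and set

$$
\pi_0=\mathsf{test}\{\mathsf{same}\}\cdot{\to}^{-1}+\sum_{r\text{ hard}}t_r,\qquad
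\pi_1=\sum_{r\text{ soft}}t_r,
$$

$$
\sigma_S=\bigvee_r\langle b_r^{-1}\rangle\mathsf{broken}_r,\qquad
\sigma_T=\bigvee_r\langle a_r^{-1}\rangle\mathsf{broken}_r.
$$

Condition 2 is the conjunction of the sentences $\neg\mathsf E\,\mathsf{loop}(t_r\cdot\pi_0^*)$ over the open rules r. Let Φ be the conjunction of Ψ and all the conditions above. Each linear model of Φ encodes a rounding τ, and its value is sep(τ). ∎

### 4.3 Bounding definable distances

**Theorem 11.** *Given a distance query of size n and k ≥ 1, one can decide in time $2^{\mathrm{poly}(n,k)}$ whether it is bounded at width k. If it is, then it is bounded by $2^{2^{\mathrm{poly}(n,k)}}$.*

We pass from graphs to trees, then from paths in a tree to single branches, and finally to a game.

#### 4.3.1 From graphs to trees

A *code* is a tree in which some nodes are *vertex nodes*. A vertex node carries one name in {0,…,k} and a subset of Σ. Any node may also carry facts (i,γ,j). At a node x, the name i refers to the nearest ancestor of x, possibly x itself, that is a vertex node named i. The encoded graph has the vertex nodes as its vertices. A fact (i,γ,j) at x gives a γ-edge between the vertices to which i and j refer at x, if both exist.

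The sets of vertices referred to at each node form a tree decomposition of width at most k. Conversely, every graph of tree-width at most k has a code. Root a decomposition and name the vertices from the top down, so that vertices in a common bag get different names. Then duplicate bags and subdivide edges until each node has at most two children and introduces at most one vertex. Record each edge at a bag containing its endpoints, and pad with unlabeled nodes.

The γ-edges are defined in the code by

$$
\sum_{i,j}\mathsf{Ref}_i^{-1}\cdot\mathsf{test}\{(i,\gamma,j)\}\cdot\mathsf{Ref}_j,
\qquad
\mathsf{Ref}_i=(\mathsf{test}\{\neg\mathsf{name}_i\}\cdot{\uparrow})^*\cdot\mathsf{test}\{\mathsf{name}_i\}.
$$

We substitute these formulae into the query, and we restrict E, $\sigma_S$ and $\sigma_T$ to vertex nodes.

We also require the tree to be the code of a linear graph. Linearity means that exactly one vertex has no predecessor, that all vertices are reachable from it along →, and that no vertex has two successors or two predecessors. This is expressible because distinctness of tree nodes is defined by

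$$
\mathsf{Neq}={\uparrow}^++{\downarrow}^++{\uparrow}^*\cdot({\downarrow}_0^{-1}\cdot{\downarrow}_1+{\downarrow}_1^{-1}\cdot{\downarrow}_0)\cdot{\downarrow}^*.
$$

For example, uniqueness of successors is ¬E loop(→⁻¹·→·Neq). Finally, we replace $\sigma_S$, $\sigma_T$ and the tests in π₀, π₁ by fresh propositions, and add their definitions to the sentence. Call the resulting tree sentence Φ′. Its size is poly(n,k).

Take an automaton for $\mathsf{test}\{\sigma_S\}\cdot(\pi_0+\pi_1)^*\cdot\mathsf{test}\{\sigma_T\}$. Each of its transitions either follows a tree edge, in one direction or the other, or stays at the current node, possibly testing a proposition. Give length 1 to a transition taken once at the start of each π₁-step, and length 0 to all others. Add an initial state $\mathsf{in}$ and a final state $\mathsf{out}$, each of which can move freely through the tree at length 0. Let P be the resulting set of states, so that |P| = poly(n,k).

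On a tree t, this automaton defines a graph on {0,1}\* × P with arcs of length 0 or 1. The value of the query is the distance d(t) from $(\varepsilon,\mathsf{in})$ to $(\varepsilon,\mathsf{out})$. An arc is *owned* by the higher of the tree nodes at its two ends. The arcs owned by x lie in the *cell* {x,x0,x1} × P, and they are determined by the label of x.

#### 4.3.2 From paths to branches

Let $H_x$ consist of the arcs owned by x and by its descendants. Let $d_x(p,q)$ be the distance from (x,p) to (x,q) in $H_x$.

A *jump* at x is a triple (i,p,q) ∈ {0,1} × P², viewed as an additional arc from (xi,p) to (xi,q). A *route* for (p,q) at x is a simple path from (x,p) to (x,q) in the cell, whose *pieces* are jumps and arcs owned by x. It has at most Λ = 3|P| pieces.

Every simple path from (x,p) to (x,q) in $H_x$ induces a route: replace each maximal factor that lies in $H_{x0}$ or $H_{x1}$ by a jump. Each of these factors is a simple path with fewer arcs than the original one.

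An *annotation* of t gives each node x a set $Z_x$ of jumps and a linear order on all jumps. A piece is *light* if it is an arc of length 0 or a jump in $Z_x$, and *heavy* otherwise. The annotation is *closed* if $(i,p,q)\in Z_x$ whenever (p,q) has a route at xi with only light pieces. For a closed annotation, induction on the number of arcs of a simple path gives

$$
d_{xi}(p,q)=0\quad\Longrightarrow\quad(i,p,q)\in Z_x. \tag{1}
$$

A *canonical* annotation takes $Z_x=\{(i,p,q):d_{xi}(p,q)=0\}$ and orders the jumps by nondecreasing $d_{xi}(p,q)$. Every tree has one, and it is closed.

We define a word automaton 𝒟 with costs. Its states are P² ∪ {acc}, and its initial state is $(\mathsf{in},\mathsf{out})$. It reads pairs (c,i), where c is an annotated label and i is a direction. From the state (p,q), each route for (p,q) at a node labeled c contributes a transition as follows.

- If the route has no heavy jump, 𝒟 may move to acc at cost 0.
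- Otherwise, let (j,p′,q′) be its greatest heavy jump. If j = i, then 𝒟 may move to (p′,q′). The cost is 1 if the route has another heavy piece, and 0 if not.

For an annotated tree $\hat t$, let $\mathrm{val}(\hat t)$ be the least cost of a run that reaches acc along a downward path from the root, or ∞ if there is none.

**Lemma 12.** *Every closed annotation $\hat t$ of t satisfies $\mathrm{val}(\hat t)\le d(t)$. Every canonical annotation satisfies $d(t)\le\Lambda^{\mathrm{val}(\hat t)+1}$.*

*Proof.* For the first claim, consider a simple path of length m from (x,p) to (x,q) in $H_x$. We show, by induction on its number of arcs, that 𝒟 can reach acc from the state (p,q) at x with cost at most m.

Use the induced route. If it has no heavy jump, we are done. Otherwise, follow its greatest heavy jump and apply the induction hypothesis to the corresponding factor. This factor has length at most m. By (1), every heavy piece stands for a factor of positive length. So if the transition costs 1, the chosen factor has length at most m−1.

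For the second claim, consider a run of cost m that reaches acc from the state (p,q) at x. We show $d_x(p,q)\le\Lambda^{m+1}$ by induction on its number of transitions. Consider the route that gives its first transition.

- If the transition goes to acc, the route consists of arcs and of jumps of distance 0. Hence $d_x(p,q)\le\Lambda$.
- If it goes to (p′,q′) at xi with cost 0, all other pieces have distance 0. Hence $d_x(p,q)\le d_{xi}(p',q')\le\Lambda^{m+1}$.
- If it goes to (p′,q′) at xi with cost 1, then $d_{xi}(p',q')\le\Lambda^m$. By the choice of the order, each of the at most Λ pieces has distance at most $\Lambda^m$. Hence $d_x(p,q)\le\Lambda^{m+1}$. ∎

A top-down automaton checks closedness by remembering a subset of P². Together with Theorem 1, this gives a parity tree automaton 𝒜 for the closed annotations of the models of Φ′. It has size $2^{\mathrm{poly}(n,k)}$ and poly(n,k) priorities. We make it complete by adding a rejecting sink. By Lemma 12, the query is bounded at width k iff val is bounded on L(𝒜).

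#### 4.3.3 Reducing boundedness to a parity game

Eve and Adam play in rounds, starting from the initial state of 𝒜. In state q, Eve chooses a transition (q,c,q₀,q₁). Adam then chooses a direction i and a set of transitions of 𝒟 on the letter (c,i), which he *keeps*. The next state is $q_i$.

A *kept run* is a run of 𝒟 from its initial state that uses a kept transition in each round. Adam wins if one of the following holds:

- some kept run reaches acc;
- the sequence of states of 𝒜 is rejecting, and no infinite kept run has infinite cost.

**Lemma 13.** *Adam wins iff val is bounded on L(𝒜). In that case it is bounded by $2^{\mathrm{poly}(n,k)}$. The winner can be computed in time $2^{\mathrm{poly}(n,k)}$.*

*Proof.* Suppose that val ≤ m on L(𝒜). Consider the auxiliary game in which Adam only chooses directions. He wins it if the sequence of states of 𝒜 is rejecting, or if 𝒟 reaches acc with cost at most m on a prefix of the play. A winning strategy for Eve would describe a tree with an accepting run of 𝒜 and with val > m. There is no such tree. The condition is ω-regular, so Adam has a winning strategy.

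In the original game, Adam chooses directions by this strategy. Let $m_j(\xi)$ be the least cost of reaching the state ξ of 𝒟 on the first j letters of the play. In round j, he keeps a transition from ξ to ξ′ of cost κ iff

$$
m_{j-1}(\xi)+\kappa=m_j(\xi')\le m.
$$

By induction on j, a kept run with j transitions that ends in ξ has cost $m_j(\xi)\le m$, and every ξ with $m_j(\xi)\le m$ is reached by such a run. Thus no kept run has infinite cost. Moreover, if acc can be reached with cost at most m, then a kept run reaches it. So Adam wins.

Next we express the game as a finite parity game. Consider the condition that the sequence of states of 𝒜 is accepting or some kept run has infinite cost. It is recognized by a Büchi automaton with poly(n,k) states, which reads the priorities and the kept sets. This automaton guesses either the even priority that witnesses acceptance, or the run of infinite cost. Let ℬ be an equivalent deterministic parity automaton.

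At the start of a round, a position records the state of 𝒜, the state of ℬ, and the set of states reached by kept runs. Adam wins as soon as this set contains acc. Eve wins an infinite play iff ℬ accepts it. There are $N=2^{\mathrm{poly}(n,k)}$ such positions, exponentially many moves, and poly(n,k) priorities. This gives the time bound.

Finally, suppose that Adam wins, and fix a positional winning strategy. Let $\hat t\in L(\mathcal A)$, and let Eve follow an accepting run on $\hat t$. Adam can win this play only by reaching acc. Take a kept run that does so in the last round.

Suppose that its cost exceeds N|P|². Then two of its transitions of cost 1 start from the same state of 𝒟, in rounds that start from the same position. Eve can repeat forever her moves from the first of these rounds up to, but excluding, the second. Adam's answers repeat too, since his strategy is positional. The resulting play never reaches acc and contains a kept run of infinite cost, a contradiction. Hence $\mathrm{val}(\hat t)\le N|P|^2$. ∎

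Lemmas 12 and 13 prove Theorem 11: a bounded query is bounded by $\Lambda^{N|P|^2+1}$.

### 4.4 Application: deciding robust emptiness

*Proof of Theorem 9.* Apply Theorem 11 to the query of Proposition 10. The additional labels do not change the tree-width.

Suppose that the query is unbounded. Then, for every n ≥ 1, some behavior of tree-width at most k has a rounding with separation at least n. By Lemma 6(b), $L^k_\delta(\mathcal T)$ is nonempty for every δ > 0.

Suppose instead that the query is bounded by B, and put δ = 1/(B+2). By Lemma 6(a), a member of $L^k_\delta(\mathcal T)$ would have a rounding with separation greater than B. So this set is empty. Theorem 11 provides a doubly exponential B. ∎

**Corollary 14.** *Allow clock guards, age constraints, diagonal constraints, event clocks and clock renamings, with constants in binary. Robust emptiness, for finite runs or for time-divergent Büchi runs, is in EXPTIME for*

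- *systems with one stack;*
- *multi-stack systems restricted to b contexts or to scope b;*
- *systems with channels of capacity b,*

*where b is given in unary. It is in 2EXPTIME for multi-stack systems restricted to b phases.*

*Proof.* Each restriction can be added to Ψ with polynomial size. Contexts, phases and channel lengths are counted in propositions. For scope, we forbid the loop formed by a stack edge and a path across too many contexts.

By the bounds recalled in [4, Section 4.3], the finite behaviors have tree-width polynomial in b and the number of data structures, or exponential in b for phases. The same bounds hold for infinite behaviors, because a countable graph has tree-width at most k whenever all its finite subgraphs do [24]. Now apply Theorem 9. ∎

### 4.5 Optimality of the bounds

For the lower bounds, the stack need not store any time information. All guards are soft and all runs are finite. The behaviors are outerplanar, so they have tree-width at most 2.

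**Theorem 15.** *For pushdown automata with clocks and diagonal guards, robust emptiness is EXPTIME-hard. Moreover, for each n ≥ 1 there is such an automaton of size poly(n) that is robustly empty but has an accepting run for $\delta=2^{-2^n}$.*

*Proof.* Start from a pushdown automaton with Boolean variables. Its transitions test variables and assign constants to them, and its first transition assigns all of them. Emptiness for this model is EXPTIME-hard, since it simulates pushdown machines with a polynomial-space work tape [14].

Represent a variable b by two clocks $x_b,y_b$. Setting b to true resets $y_b$, and setting it to false resets $x_b$. The test for true is $x_b-y_b\ge1$, and the test for false is $y_b-x_b\ge1$. For δ < 1, a successful test shows that the appropriate clock was reset last, so the test is correct. Conversely, all correct tests succeed if consecutive events are at least one time unit apart. Thus, for every δ < 1, the timed automaton has an accepting run iff the original one does. This proves hardness.

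For the second claim, take an (n+1)-bit counter c, initially $2^{n+1}-1$, and the recursive procedure

> F: if c > 0, then decrement c, call F twice, and increment c.

It makes $2^{2^{n+1}}-1$ calls. After padding by at most one step, we obtain an automaton of size poly(n) whose unique accepting run has 2L+1 transitions, with $L\ge2^{2^n}$.

Simulate it as above, and let $t_0,\dots,t_{2L+1}$ be the times of the events, starting with the initial reset. Two more clocks, reset at the even and at the odd events respectively, let us impose

$$
t_1-t_0\le1,\qquad t_{2j}-t_{2j-2}\ge4,\qquad t_{2j+1}-t_{2j-1}\le4,\qquad t_{2L+1}-t_{2L}\ge2,
$$

for 1 ≤ j ≤ L. For δ < 1, an accepting run must follow the unique computation, and so

$$
2-\delta\ \le\ t_{2L+1}-t_{2L}\ \le\ 1+(2L+1)\delta.
$$

Hence there is no accepting run for δ < 1/(2L+2). On the other hand, the times $t_{2j}=4j$ and $t_{2j+1}=4j+1+j/L$ are at least one unit apart, and they satisfy all guards up to $1/L\le2^{-2^n}$. ∎

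## 5 Extensions

### 5.1 Extending to other problems: robust model checking

A system *robustly satisfies* a sentence at width k if, for some δ > 0, all graphs in $L^k_\delta(\mathcal T)$ satisfy it. For a set Σ₀ of visible propositions, let proj erase all other vertex labels and keep all edges.

**Corollary 16.** *Let k be given in unary.*

1. *Robust satisfaction at width k is EXPTIME-complete for LCPDL sentences, and decidable for MSO sentences.*
2. *Given timed systems 𝒯 and 𝒯′ with the same edge labels and visible propositions, it is decidable whether $\mathrm{proj}(L^k_\delta(\mathcal T))\subseteq\mathrm{proj}(L_0(\mathcal T'))$ for some δ > 0.*

*Proof.* For LCPDL, add the negated specification to Ψ and apply Theorem 9. Hardness follows from Theorem 15 with an unsatisfiable specification. For MSO, translate the negated specification into an MSO sentence about codes, and intersect 𝒜 with a parity automaton for it. The rest of the proof is unchanged, apart from the size bounds.

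For item 2, declare all soft rules of 𝒯′ closed. No constraint can then be broken, so by Lemma 6 a behavior belongs to $L_0(\mathcal T')$ iff it has a rounding. By Proposition 10, the set $\mathrm{proj}(L_0(\mathcal T'))$ is therefore MSO-definable among linear graphs. Apply item 1. ∎

Taking 𝒯′ to be the unrelaxed version of 𝒯 decides whether a small enough relaxation preserves the visible behaviors of tree-width at most k. For timed automata these behaviors are words, and this is the problem studied in [22].

### 5.2 Beyond bounded tree-width

One might expect robustness to be decidable whenever emptiness is decidable for each fixed δ. This is false. Consider automata with clocks and lossy FIFO channels, where messages carry no time information and all guards are soft. The proof below forces many steps by a small upper bound on their duration, a device also used for parametric broadcast protocols in [7].

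**Proposition 17.** *For lossy channel systems with two clocks, reachability of a control state is decidable for each rational δ. It is undecidable whether the state is unreachable for some δ > 0.*

*Proof.* For rational δ, rescaling and the region construction yield an untimed lossy channel system, for which reachability is decidable [2].

For the second claim, we reduce from the undecidable problem of whether the channel contents of a lossy channel system are bounded [18]. Add two states q and $q_f$. From every original state, allow a move to q that resets the clocks x and y. At q, add loops that read any message from any channel, have the guard x ≤ 0, and reset x. Finally, add a move from q to $q_f$ with the guards x ≤ 0 and y ≥ 1.

Under relaxation δ, the last move is possible after m loops iff (m+1)δ ≥ 1−δ. So $q_f$ is reachable iff some reachable configuration holds at least 1/δ − 2 messages. Hence $q_f$ is unreachable for some δ > 0 iff the original system is bounded. ∎

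## 6 Conclusion

On a finite linear order with bounded constants, the relaxation needed to satisfy a set of timing constraints is inversely proportional to the size of its smallest conflict, up to a factor depending only on the constants. Over behaviors of bounded tree-width, robustness can be decided in EXPTIME, the same class as exact emptiness, even though the safe relaxation may be doubly exponentially small. Thus the tree-width approach to systems with data structures [19, 4] extends to imprecise timing, which is the setting needed for implementability [23].

Corollary 4 does not depend on tree-width, so it could be used to study robustness for other storage mechanisms, such as counters without zero tests. It also suggests a practical procedure, which would search for a finite set of short conflicts covering all bad runs.

## References

[1] P. A. Abdulla, M. F. Atig, J. Stenman. Dense-timed pushdown automata. LICS 2012.

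[2] P. A. Abdulla, B. Jonsson. Verifying programs with unreliable channels. *Information and Computation* 127, 1996.

[3] P. A. Abdulla, P. Krcal, W. Yi. Sampled semantics of timed automata. *Logical Methods in Computer Science* 6(3), 2010. arXiv:1007.2783.

[4] S. Akshay, P. Gastin, V. Jugé, S. N. Krishna. Timed systems through the lens of logic. LICS 2019. Section numbers refer to arXiv:1903.03773.

[5] S. Akshay, P. Gastin, S. N. Krishna. Analyzing timed systems using tree automata. CONCUR 2016. arXiv:1604.08443.

[6] S. Akshay, L. Hélouët, C. Jard, P.-A. Reynier. Robustness of time Petri nets under guard enlargement. *Fundamenta Informaticae* 143, 2016.

[7] É. André, B. Delahaye, P. Fournier, D. Lime. Parametric timed broadcast protocols. VMCAI 2019. arXiv:1811.12576.

[8] M. Benedikt, B. ten Cate, T. Colcombet, M. Vanden Boom. The complexity of boundedness for guarded logics. LICS 2015.

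[9] P. Bouyer, N. Markey, O. Sankur. Robust model-checking of timed automata via pumping in channel machines. FORMATS 2011.

[10] M. Bojańczyk. Star height via games. LICS 2015. arXiv:1708.03603.

[11] L. Clemente, S. Lasota. Reachability relations of timed pushdown automata. *Journal of Computer and System Sciences* 117, 2021. arXiv:2012.15291.

[12] T. Colcombet, C. Löding. The nesting-depth of disjunctive μ-calculus for tree languages and the limitedness problem. CSL 2008.

[13] T. Colcombet, C. Löding. Regular cost functions over finite trees. LICS 2010.

[14] S. A. Cook. Characterizations of pushdown machines in terms of time-bounded computers. *Journal of the ACM* 18, 1971.

[15] M. De Wulf, L. Doyen, N. Markey, J.-F. Raskin. Robust safety of timed automata. *Formal Methods in System Design* 33, 2008.

[16] S. Göller, M. Lohrey, C. Lutz. PDL with intersection and converse: satisfiability and infinite-state model checking. *Journal of Symbolic Logic* 74, 2009.

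[17] E. Grädel, W. Thomas, T. Wilke (eds.). *Automata, Logics, and Infinite Games*. LNCS 2500, Springer, 2002.

[18] R. Mayr. Undecidable problems in unreliable computations. *Theoretical Computer Science* 297, 2003.

[19] P. Madhusudan, G. Parlato. The tree width of auxiliary storage. POPL 2011.

[20] N. Piterman. From nondeterministic Büchi and Streett automata to deterministic parity automata. *Logical Methods in Computer Science* 3(3), 2007.

[21] A. Puri. Dynamical properties of timed automata. *Discrete Event Dynamic Systems* 10, 2000.

[22] O. Sankur. Untimed language preservation in timed systems. MFCS 2011.

[23] M. De Wulf, L. Doyen, J.-F. Raskin. Almost ASAP semantics: from timed models to timed implementations. *Formal Aspects of Computing* 17, 2005.

[24] C. Thomassen. Configurations in graphs of large minimum degree, connectivity, or chromatic number. *Annals of the New York Academy of Sciences* 555, 1989.

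[25] M. Y. Vardi. Reasoning about the past with two-way automata. ICALP 1998.
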